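\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,enumitem,algorithm,algorithmic,hyperref}
\usepackage[margin=1in]{geometry}
\def\grad{\nabla}
\def\ba{\mathbf a}\def\bb{\mathbf b}\def\bc{\mathbf c}\def\be{\mathbf e}
\def\bp{\mathbf p}\def\bq{\mathbf q}\def\br{\mathbf r}\def\bu{\mathbf u}
\def\bv{\mathbf v}\def\bw{\mathbf w}\def\bx{\mathbf x}\def\by{\mathbf y}\def\bz{\mathbf z}
\def\cA{\mathcal A}\def\cB{\mathcal B}\def\cD{\mathcal D}\def\cN{\mathcal N}\def\cO{\mathcal O}
\def\cP{\mathcal P}\def\cQ{\mathcal Q}\def\cR{\mathcal R}\def\cX{\mathcal X}
\def\mE{\mathbb E}\def\mP{\mathbb P}\def\mR{\mathbb R}\def\eps{\varepsilon}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
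\newtheorem{proposition}{Proposition}[section]

\begin{document}
\title{Stochastic Composition Optimization with Singular Outer Kernels:\\ Near-Optimal Sample Complexity on the Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two-level stochastic composition when the outer function is smooth relative to a kernel whose gradient blows up at the boundary of the orthant, as for entropies and divergences. Every inner sample is a relatively smooth map with values in the sub-probability vectors of $\mR^d$, and the inner kernel has a locally stable Hessian. The mean of the samples may come arbitrarily close to the boundary. For the outer kernel generated by $\psi''(s)=s^{\alpha-2}$ with $1/2<\alpha\le1$, reaching a stationarity residual $\eps$ from an initial gap $\Delta$ takes
$\widetilde\Theta(d\Delta\eps^{-(2\alpha+1)/(2\alpha-1)})$
oracle calls, provided that $\eps\lesssim\Delta\le1$ and $d\gtrsim\log(1/\eps)$. For the Shannon kernel this is $\widetilde\Theta(d\Delta\eps^{-3})$, which has the exponent of smooth composition. For $\alpha\le1/2$, which includes the Hellinger and Burg kernels, no finite number of calls suffices for all instances. The rates are cases of one formula that is tight, up to logarithms, for each separable kernel satisfying two monotonicity conditions. The upper bound uses a variance-reduced estimator that splits samples by magnitude and so stays accurate in the small coordinates. The lower bound holds for all randomized algorithms, on high-dimensional problems over a product of balls, even if the outer function is known and samples are reused.
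\end{abstract}

\textbf{keywords:} composition optimization, relative smoothness, entropy, variance reduction, lower bounds

\section{Introduction}
We consider the problem
\begin{equation}\label{eq:prob}
\min_{\bx\in\cX\cap\cD}F(\bx)\triangleq f(g(\bx)),\qquad f(\bu)\triangleq\mE[f_\varphi(\bu)],\quad g(\bx)\triangleq\mE[g_\xi(\bx)].
\end{equation}
Here $\cX\subseteq\mR^n$ is closed and convex, $\cD$ is the open convex domain of the maps $g_\xi$, and each $g_\xi(\bx)\in\mR^d$ is nonnegative with total mass at most one. The functions $f_\varphi$ are defined on the open orthant $\mR^d_{++}$.

Liu and Davanloo Tajbakhsh \cite{LT} brought relative smoothness into stochastic composition in order to treat functions without Lipschitz gradient. When the outer function is relatively smooth, their bounds require three further properties: $\grad f$ is bounded, the outer kernel is Lipschitz, and the gradient of that kernel is Lipschitz on bounded sets. The Shannon and Burg entropies, two basic kernels of relative smoothness \cite{BBT}, violate these conditions at the boundary of the orthant. So does the Kullback--Leibler (KL) divergence that appears in two of the three examples of \cite{LT}. This leaves open what a singular outer function costs when nothing keeps $g(\bx)$ away from the singularity. The question arises in the following problems.

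\begin{example}[Information maximization]\label{ex:info}
Let $g_\xi(\bx)$ be the class probabilities that a model assigns to a data point $\xi$. Clustering methods reward the entropy of the average prediction $g(\bx)$ \cite{GKP}, or the mutual information of an averaged joint prediction \cite{JHV}. A class that falls out of use drives a coordinate of $g(\bx)$ toward zero.
\end{example}

\begin{example}[Matching a target distribution]\label{ex:div}
A mixture $g(\bx)$ is fitted to a target $\bp$ by minimizing $D_{\rm KL}(g(\bx),\bp)$, $D_{\rm KL}(\bp,g(\bx))$, or an $\alpha$-divergence between these two. The second choice is the one used for policy evaluation in \cite{LT}.
\end{example}

\begin{example}[Nonnegative matrix factorization]\label{ex:nmf}
A probability table is observed through sampled cells and approximated by $XY^\top$ in a statistical divergence \cite[Example 3]{LT}. Both the table and the factors may have very small entries.
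\end{example}

The answer depends on the strength of the singularity. The table gives our results for the kernels generated by $\psi''(s)=s^{\alpha-2}$, under Assumptions \ref{as:outer}--\ref{as:gap}. The first two rows are tight in the range $\eps\lesssim\Delta\le1$, $d\gtrsim\log(1/\eps)$.
\begin{center}
\begin{tabular}{lll}\hline
Kernel & Outer functions in the class & Oracle calls\\\hline
$\alpha=1$ & entropy, mutual information, $D_{\rm KL}(\cdot,\bp)$ & $\widetilde\Theta(d\Delta\eps^{-3})$\\
$1/2<\alpha<1$ & $\alpha$-divergences & $\widetilde\Theta(d\Delta\eps^{-(2\alpha+1)/(2\alpha-1)})$\\
$\alpha\le1/2$ & Hellinger ($\alpha=\frac12$), $D_{\rm KL}(\bp,\cdot)$ ($\alpha=0$) & no finite bound\\\hline
\end{tabular}
\end{center}
Throughout, $\eps$ bounds a gradient norm. The tolerance in \cite{LT,ZXprox} bounds a squared norm, and we convert their rates accordingly.

\subsection{Related Work}
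Our results draw on stochastic composition, relative smoothness and oracle lower bounds.

\textbf{Stochastic composition optimization.}
For smooth Lipschitz functions, the rates of \cite{WFL} were improved to $\cO(\eps^{-4})$ in \cite{GRW} and, with variance reduction, to $\cO(\eps^{-3})$ in \cite{ZXmulti}. See \cite{JYY} for recent multilevel results. For a convex Lipschitz outer function, the prox-linear method of \cite{ZXprox} uses $\cO(\eps^{-5})$ inner values. The closest work is \cite{LT}. With a Lipschitz outer kernel it uses $\cO(\eps^{-6})$ inner values for a relatively smooth inner map, $\cO(\eps^{-5})$ for a smooth one, and $\cO(\eps^{-4})$ outer gradients in both cases.

Logarithmic outer functions have been analyzed with exponents in a bounded range, which keeps the inner value away from zero \cite{Wei}. In reinforcement learning, \cite{BFH} obtains $\widetilde\cO(\eps^{-3})$ for utilities with bounded Lipschitz gradient, and \cite{HKSV} handles the entropy by shifting the argument of the logarithm. We also use a shift. The shifted function has Euclidean smoothness constants that are polynomial in $d/\eps$, so the smooth theory does not give our rates. Our estimators build on SARAH and SPIDER \cite{SARAH,SPIDER}, with steps of bounded length as in \cite{SPIDER,ZXmulti,BFH}. Nested restart periods appear in \cite{ZXG}. What we add is to tie the restart period to the magnitude of the sample.

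\textbf{Relatively smooth functions.}
The condition was developed in \cite{BBT,LFN} and extended to nonconvex problems in \cite{BSTV}. Variance reduction under a local conditioning assumption on the kernel is studied in \cite{Zhang}, and our assumption on the inner kernel is of that type. Kernels accessed by sampling are considered in \cite{JBZ}. Lemma \ref{lem:glaeser} is an $\ell_1$ form of Glaeser's inequality for nonnegative functions \cite{Glaeser}. Related bounds on Fisher information through integrals of higher derivatives go back to Uglanov and Krugova; see \cite{Bobkov}.

\textbf{Lower bounds.}
For single-level problems with mean-square smooth samples, $\eps^{-3}$ is optimal \cite{Arjevani}. Estimating one entropy on $d$ symbols to constant accuracy takes order $d/\log d$ samples \cite{WY}. Our bound shows that, up to logarithms, these two costs multiply. The construction borrows sequential stages from \cite{CDHS}, rare informative samples and smooth progress indicators from \cite{Arjevani}, and a hidden cone of descent from \cite{KS}.

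\subsection{Contributions}
Under Assumptions \ref{as:outer}--\ref{as:gap}, we prove the following.
\begin{enumerate}
\item Nonnegativity of the inner map offsets the singularity of the outer function. For the Shannon kernel, a small shift makes the composition smooth up to a logarithmic factor, with no lower bound on $g$ (Lemma \ref{lem:shift}).
\item A layered estimator tracks each coordinate $g_i$ along an adaptive path with error $\widetilde\cO(\sqrt{g_i/B}+1/B)$, using $\cO(B)$ calls per unit of path length (Lemma \ref{lem:value}). For the Shannon kernel and $\eps\le\min\{\Delta,1\}$, the resulting method uses $\widetilde\cO(d\Delta\eps^{-3})$ inner values and $\widetilde\cO(\Delta\eps^{-3})$ inner and outer gradients (Theorem \ref{thm:upper}).
\item A lower bound for all randomized algorithms matches the total number of calls up to logarithms, for each kernel and parameter range in Corollary \ref{cor:opt}. In the Shannon case it already holds for maximizing the entropy of $g(\bx)$ (Theorem \ref{thm:lower}).
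\item For kernels at least as singular as the Hellinger kernel, no finite bound exists, even with $n=1$ and $d=2$ (Proposition \ref{prop:inf}).
\end{enumerate}
Our problem class neither contains nor is contained in that of \cite{LT}. We drop the three conditions on the outer level listed above. In return, we need bounded nonnegative samples, a stable inner kernel, and relative smoothness of every sample instead of on average. We also measure stationarity by a gradient residual, whereas \cite{LT} uses the length of a prox-linear step for relatively smooth outer functions.

\subsection*{Preliminaries}
The Jacobian $\grad g(\bx)$ is an $n\times d$ matrix, $\cN_\cX$ is the normal cone, and $\|\cdot\|$ is the Euclidean norm. Inequalities between vectors are coordinatewise. For $\bq>0$ we put
$\|\bz\|_{[q]}^2\triangleq\sum_iq_iz_i^2$ and $\|\bz\|_{[1/q]}^2\triangleq\sum_iz_i^2/q_i$.
The symbols $\widetilde\cO$ and $\widetilde\Theta$ hide polylogarithmic factors, which may depend on the kernel.

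\begin{definition}[Relative smoothness]
A $C^2$ map $G$ is 1-smooth relative to a convex $C^2$ kernel $h$ if $\|\grad^2G(\bx)[\bv,\bv]\|_1\le\grad^2h(\bx)[\bv,\bv]$ for all $\bx,\bv$. Equivalently, the $\ell_1$ norm of the first-order Taylor remainder of $G$ is at most the Bregman distance of $h$.
\end{definition}

An algorithm may draw independent samples $\xi,\varphi$ and evaluate $g_\xi$, $\grad g_\xi$ or $\grad f_\varphi$ at points of its choice. Each evaluation is one \emph{call}, and samples may be reused. We need the following Bernstein form of Pinelis' inequality.

\begin{lemma}[Theorem 3.4 in \cite{Pinelis}]\label{lem:pinelis}
Let $(M_j)$ be a martingale in a Euclidean space with $M_0=0$. Suppose that, almost surely, its increments have norm at most $a$ and their conditional second moments sum to at most $\sigma^2$. Then for every $\Lambda>0$,
\[\mP\Big(\max_j\|M_j\|>\sqrt{2\sigma^2\Lambda}+a\Lambda\Big)\le2e^{-\Lambda}.\]
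\end{lemma}

\section{Composition with a Singular Outer Kernel}
Let $\psi\in C^2(0,\infty)$ satisfy $\psi''>0$ and $\psi''(1)=1$, and let $\br$ be a probability vector with $r_i\ge1/(2d)$. The outer kernel is the Csisz\'ar functional
\[h_f(\bu)\triangleq\sum_{i=1}^dr_i\,\psi(u_i/r_i).\]
Its singularity is described by
\[\kappa(s)\triangleq s\psi''(s),\qquad\omega(s)\triangleq s^{3/2}\psi''(s).\]
The Shannon kernel has $\kappa\equiv1$, and the Burg kernel has $\kappa(s)=1/s$.

\begin{assumption}[Outer function]\label{as:outer}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item The function $\kappa$ is nonincreasing.
\item Every $f_\varphi\in C^2(\mR^d_{++})$ is 1-smooth relative to $h_f$ and satisfies $\|\grad f_\varphi(\br)\|_\infty\le1$. Also $\mE|f_\varphi(\br)|<\infty$.
\end{enumerate}
\end{assumption}

The inner kernel $h_g\in C^2(\cD)$ has a positive definite Hessian. We write $\|\bv\|_\bx^2\triangleq\grad^2h_g(\bx)[\bv,\bv]$ and denote the dual norm by $\|\cdot\|_{\bx,*}$.

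\begin{assumption}[Inner function]\label{as:inner}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item The kernel is stable: if $\bx\in\cD$ and $\|\by-\bx\|_\bx\le1$, then $\by\in\cD$ and $\frac12\|\cdot\|_\bx\le\|\cdot\|_\by\le2\|\cdot\|_\bx$.
\item Every $g_\xi\in C^2(\cD)$ is 1-smooth relative to $h_g$, with $g_\xi\ge0$ and $\|g_\xi\|_1\le1$ on $\cD$.
\item The mean satisfies $g>0$ on $\cD$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Initial gap]\label{as:gap}
The point $\bx^0\in\cX\cap\cD$ satisfies $F(\bx^0)-\inf_{\cX\cap\cD}F\le\Delta$.
\end{assumption}

Assumption \ref{as:inner}(c) only ensures that $F$ is differentiable, and none of our bounds depends on $\min_ig_i$. Stability holds for $\frac12\|\bx\|^2$ on $\mR^n$, and for $4h$ whenever $h$ is a nondegenerate self-concordant barrier \cite{NN}. Smoothness constants larger than one are absorbed by scaling $f$ and $h_g$.

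\begin{definition}[Stationarity measure]
We set $\cR(\bx)\triangleq\min_{\bz\in\cN_\cX(\bx)}\|\grad F(\bx)+\bz\|_{\bx,*}$.
\end{definition}
For the Euclidean inner kernel and $\cX=\mR^n$, this is $\|\grad F(\bx)\|$.

\subsection{Smoothness of the Composition Function}\label{sec:smooth}
Throughout this subsection, Assumptions \ref{as:outer} and \ref{as:inner} hold. Fix a center $\bc\in\cD$. Let $|\bv|\triangleq2\|\bv\|_\bc$, with dual norm $|\cdot|_*$, and let $\cB\triangleq\{\bx:|\bx-\bc|\le1\}$. Stability gives
\begin{equation}\label{eq:norms}
\by\in\cD,\qquad\|\bv\|_\by\le|\bv|,\qquad\|\bw\|_{\by,*}\le4|\bw|_*\qquad\text{whenever }|\by-\bc|\le2.
\end{equation}
For $0<s\le1$ put $\ell(s)\triangleq4+2\log(d/s)$. The first lemma says that the inner map moves slowly in the coordinates where it is small. The proofs for this section are in Appendix \ref{app:upper}.

\begin{lemma}\label{lem:glaeser}
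Let $\bar g$ be $g$ or any $g_\xi$. Let $\bx\in\cB$, $|\bv|\le1$, $\bp=\bar g(\bx)$ and $\ba=\grad\bar g(\bx)^\top\bv$. For every index set $I$ and every $0<s\le1$,
\[\sum_{i\in I}|a_i|\le2\Big(\sum_{i\in I}p_i\Big)^{1/2},\qquad\sum_{i=1}^d\frac{a_i^2}{p_i+sr_i}\le\ell(s).\]
In particular, each $\sqrt{\bar g_i}$ is 1-Lipschitz on $\cB$ for the norm $|\cdot|$.
\end{lemma}

Next, relative smoothness alone controls how fast the outer gradient can grow.

\begin{lemma}\label{lem:outer}
Let $\bar f$ be $f$ or any $f_\varphi$. If $0<s\le1$, $\bq\ge s\br$ and $\|\bq\|_1\le4$, then $\|\grad\bar f(\bq)\|_\infty\le4\kappa(s)\ell(s)$.
\end{lemma}

For a shift $0<t\le1$ and a pair $\zeta=(\xi,\varphi)$ of independent samples, define
\begin{gather*}
F_t(\bx)\triangleq f(g(\bx)+t\br),\qquad G_\zeta(\bx,\bu)\triangleq\grad g_\xi(\bx)\grad f_\varphi(\bu+t\br),\\
L\triangleq\kappa(t)\ell(t),\qquad\Omega(t)\triangleq\int_0^t\omega(s)\sqrt{\ell(s)}\,\frac{ds}s.
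\end{gather*}
Then $\mE[G_\zeta(\bx,g(\bx))]=\grad F_t(\bx)$. Since $\kappa$ and $\ell$ are nonincreasing,
\begin{equation}\label{eq:Omega}
\Omega(t)\ge2\kappa(t)\sqrt{t\ell(t)}.
\end{equation}

\begin{lemma}\label{lem:shift}
Let $\bx,\by\in\cB$ and $\bq=g(\bx)+t\br$.
\begin{enumerate}[label=(\alph*)]
\item $|\grad F(\bx)-\grad F_t(\bx)|_*\le\Omega(t)$ and $|F(\bx)-F_t(\bx)|\le2\Omega(t)^2$.
\item $\mE|G_\zeta(\bx,g(\bx))-G_\zeta(\by,g(\by))|_*^2\le25L^2|\bx-\by|^2$. Hence $F_t$ is $5L$-smooth on $\cB$.
\item If $\bu\ge0$ and $|u_i-g_i(\bx)|\le q_i/2$ for all $i$, then $|G_\zeta(\bx,\bu)|_*\le8L$ and
\[\mE|G_\zeta(\bx,\bu)-G_\zeta(\bx,g(\bx))|_*^2\le4\kappa(t)^2\ell(t)\,\|\bu-g(\bx)\|_{[1/q]}^2.\]
\end{enumerate}
\end{lemma}

\subsection{Proposed Algorithm}
Lemma \ref{lem:shift}(c) asks for an estimate of $g_i(\bx)$ whose error shrinks with the \emph{current} value of $g_i(\bx)$. A fresh mini-batch has this property but is too expensive to draw at every step. A recursive estimator is cheap, but it keeps the error that it collected while $g_i$ was still large.

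We therefore cut each sample into layers. For $z\in[0,1]$, set
\[P_\nu(z)\triangleq\min\{z,4^{-\nu}\}-\min\{z,4^{-\nu-1}\}\quad(0\le\nu<m),\qquad P_m(z)\triangleq\min\{z,4^{-m}\},\]
so that $\sum_\nu P_\nu(z)=z$. These maps act coordinatewise on vectors. By Lemma \ref{lem:glaeser}, a sample that reaches layer $\nu<m$ stays at least of order $4^{-\nu}$ over a distance of order $2^{-\nu}$. We restart layer $\nu$ after that distance, so its variance is always charged to mass that is still present. The layers that restart often have small values and need only small batches.

Given $\eps$, a failure probability $\delta$ and a shift $t$, let $J=2^m$ be the smallest power of two with $J\ge20L/\eps$, and set
\begin{equation}\label{eq:params}
\begin{gathered}
J_\nu=2^{-\nu}J,\qquad\eta=\frac1{8J},\qquad\gamma=\frac\eps{16},\qquad K=\Big\lceil\frac{256\Delta}\eps\Big\rceil+17,\qquad\Lambda=\log\frac{6dJK}\delta,\\
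S_g=\Big\lceil\frac{180^2(m+1)^2d\Lambda}{tJ^2}\Big\rceil,\qquad B=S_gJ^2,\qquad S_\grad=\lceil10^5\Lambda\rceil.
\end{gathered}
\end{equation}
Every average in Algorithm \ref{alg} uses new independent samples. Each sample is evaluated at no more than two points.

\begin{algorithm}[ht]
\caption{Layered variance-reduced algorithm (LVR)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\bx_0=\bx^0$, the shift $t$, and the parameters \eqref{eq:params}
\FOR{$k=0,\dots,K-1$}
\STATE Fix the norm $|\bv|=2\|\bv\|_{\bx_0}$ for this epoch
\FOR{$j=0,\dots,J-1$}
\FOR{$\nu=0,\dots,m$}
\IF{$J_\nu$ divides $j$}
\STATE Set $\bu^{(\nu)}$ to the average of $P_\nu(g_\xi(\bx_j))$ over $S_gJ_\nu^2$ samples
\ELSE
\STATE Add to $\bu^{(\nu)}$ the average of $P_\nu(g_\xi(\bx_j))-P_\nu(g_\xi(\bx_{j-1}))$ over $S_gJ_\nu$ samples
\ENDIF
\ENDFOR
\STATE Set $\bu_j=\max\{0,\sum_\nu\bu^{(\nu)}\}$, coordinatewise
\IF{$j=0$}
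\STATE Set $\bw_0$ to the average of $G_\zeta(\bx_0,\bu_0)$ over $S_\grad J^2$ samples
\ELSE
\STATE Set $\bw_j$ to $\bw_{j-1}$ plus the average of $G_\zeta(\bx_j,\bu_j)-G_\zeta(\bx_{j-1},\bu_{j-1})$ over $S_\grad J$ samples
\ENDIF
\STATE Solve $\bar\bx=\arg\min_{\by\in\cX}\ \langle\bw_j,\by-\bx_j\rangle+\frac\gamma{2\eta}|\by-\bx_j|^2$
\STATE If $|\bar\bx-\bx_j|\le\eta$, return $\bar\bx$. Otherwise set $\bx_{j+1}=\bx_j+\eta(\bar\bx-\bx_j)/|\bar\bx-\bx_j|$
\ENDFOR
\STATE Set $\bx_0=\bx_J$
\ENDFOR
\STATE Return $\bx_0$
\end{algorithmic}
\end{algorithm}

For the rest of this section, Assumptions \ref{as:outer}--\ref{as:gap} hold, $\eps,\delta,t\in(0,1]$, and
\begin{equation}\label{eq:t}
\Omega(t)\le\eps/8.
\end{equation}
The next two lemmas bound the errors of the two estimators.

\begin{lemma}\label{lem:value}
With probability at least $1-2\delta/3$, at every step and for every $i$, with $\bq=g(\bx_j)+t\br$,
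\begin{equation}\label{eq:value}
|u_{j,i}-g_i(\bx_j)|\le(m+1)\bigg(8\sqrt{\frac{g_i(\bx_j)\Lambda}B}+\frac\Lambda B\bigg)\le\frac1{20}\sqrt{\frac{tq_i}d}.
\end{equation}
Each epoch makes at most $6B$ calls to $g_\xi$.
\end{lemma}

\begin{lemma}\label{lem:grad}
With probability at least $1-\delta$, $|\bw_j-\grad F_t(\bx_j)|_*\le\gamma/4$ at every step.
\end{lemma}

\begin{theorem}[Sample complexity of the LVR algorithm]\label{thm:upper}
Under Assumptions \ref{as:outer}--\ref{as:gap} and condition \eqref{eq:t}, the output $\hat\bx$ of Algorithm \ref{alg} satisfies $\cR(\hat\bx)\le\eps$ with probability at least $1-\delta$. With $\Lambda_0=\log(dK/(t\delta))$, the algorithm makes
\[\cO\Big(\Big(1+\frac\Delta\eps\Big)\frac{d\Lambda_0^3}t\Big)\ \text{calls to }g_\xi\qquad\text{and}\qquad\cO\Big(\Big(1+\frac\Delta\eps\Big)\frac{\Lambda_0^2}t\Big)\ \text{calls to }\grad g_\xi\text{ and }\grad f_\varphi.\]
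The hidden constants are absolute.
\end{theorem}

For the Shannon kernel, \eqref{eq:t} holds with $t$ of order $\eps^2/\log(2d/\eps)$. For $\eps\le\Delta$ this gives $\widetilde\cO(d\Delta\eps^{-3})$ values and $\widetilde\cO(\Delta\eps^{-3})$ gradients.

\begin{remark}
By \eqref{eq:norms} and Lemma \ref{lem:shift}, $\cR\le4(8L+\Omega(t))\le33L$ everywhere. Taking $\delta=(\eps/33L)^2$ therefore gives $\mE[\cR(\hat\bx)^2]\le2\eps^2$, a mean-square guarantee of the kind stated in \cite{LT}.
\end{remark}

\section{Lower Bounds}
We now show that the factor $d\Delta/(\eps t)$ in Theorem \ref{thm:upper} is necessary. The proofs for this section are in Appendix \ref{app:lower}.

\subsection{The Hard Composition}\label{sec:hard}
The variable $\bx=(\by_1,\dots,\by_T)$ has $T$ blocks in $\mR^{d_0}$, where $d_0=\lfloor d/8\rfloor$. The feasible set is $\cX=\{\bx:\|\by_j\|\le R\text{ for all }j\}$. Each block has a hidden sign vector $\theta_j\in\{\pm1\}^{d_0}$. In block $j$, the objective is a cone that rises in all directions except those near $\theta_j$. A second term removes the stationary points at the tip of the cone. That term will be carried by coordinates of $g$ of size about $t/d$, which are expensive to observe.

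Fix a smooth nonincreasing $\chi:\mR\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. Let $A=3\cdot10^4$, $\rho=\sqrt t$ and $H(z)=32(z-\frac12)_+^3$. Define
\begin{gather*}
N(\by)=\sqrt{\|\by\|^2+\rho^2},\qquad z_j=\frac{\langle\theta_j,\by_j\rangle}{\sqrt{d_0}\,N(\by_j)},\qquad U_j=N(\by_j)\big(1-H(z_j)\big),\\
b_j(\bx)=\chi(\|\by_j\|)\,\chi\Big(\sum_{k<j}\chi(\|\by_k\|/R)^2\Big),\qquad
\tau_i(\bx)=\sum_jb_j(\bx)\Big(2\theta_{j,i}-\arctan\frac{\sqrt{d_0}\,y_{j,i}}\rho\Big).
\end{gather*}
The function $b_j$ vanishes outside the closed set
\[\cA_j=\{\bx:\|\by_j\|\le1\text{ and }\|\by_k\|\ge R/2\text{ for all }k<j\}.\]
For $R\ge4$ these sets are disjoint, so $|\tau_i|<4$. Let $\vartheta$ be any $C^2$ function with
\begin{equation}\label{eq:vartheta}
\tfrac A{108}\,t^{-3/2}\le\vartheta''\le\tfrac A4\,t^{-3/2}\quad\text{on }[t,9t],
\end{equation}
and put $V(\tau)=\vartheta(t(5+\tau))+\vartheta(t(5-\tau))-2\vartheta(5t)$. For a slope $\mu>0$, the hard objective is $F=\Phi_0+\Phi_1+W$ up to a constant, where
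\[\Phi_0=\mu\sum_j\big(1-\chi(\|\by_j\|)\big)\chi\Big(\frac{\|\by_j\|}{4R}\Big)U_j,\qquad\Phi_1=\mu\sum_jb_jU_j,\qquad W=\frac\mu{d_0}\sum_{i=1}^{d_0}V(\tau_i).\]
We say that $\bx$ \emph{hits} $j$ if $\langle\theta_j,\by_j\rangle>\frac12\sqrt{d_0}\|\by_j\|$.

\begin{lemma}\label{lem:gate}
There are absolute constants $R\ge4$ and $c_1>0$ such that, for $t\le c_1$, every $\bx\in\cX$ with ${\rm dist}(0,\grad F(\bx)+\cN_\cX(\bx))\le\mu/100$ hits all of $1,\dots,T$.
\end{lemma}

\subsection{Optimal Sample Complexity}
We realize $F$ as a composition in which a call discloses one entry of one $\theta_j$ with probability of order $t$. Hitting $j$ requires order $d$ entries of $\theta_j$, and there are order $\Delta/\eps$ blocks.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $\psi$ satisfy Assumption \ref{as:outer}(a), and suppose that
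\[0<C\eps\le\Delta\le1,\qquad0<t\le c,\qquad\omega\ge C\eps\ \text{ on }[t,1],\qquad d\ge C\log\frac1{\eps t}.\]
Then there is a finite family of instances of Assumptions \ref{as:outer}--\ref{as:gap} such that every randomized algorithm making at most $c\,d\Delta/(\eps t)$ calls has $\mP(\cR(\hat\bx)\le\eps)\le1/4$ on one of them. The instances share one deterministic $f$. They have uniform $\br$, the kernel $h_g=\frac12\|\cdot\|^2$ on $\mR^n$ with $n\le d\Delta/\eps$, probability-vector samples, and a product of balls as $\cX$.

If $0<C\eps\le\Delta\le1$ and $d\ge C\log(1/\eps)$, the same conclusion holds with $c\,d\Delta\eps^{-3}$ calls for the Shannon kernel and $f(\bu)=\sum_i(u_i\log(du_i)-u_i)$. On the simplex, this $f$ is the negative entropy plus a constant.
\end{theorem}

Combining the two theorems gives the complexity of each kernel.

\begin{corollary}\label{cor:opt}
Let $\psi$ satisfy Assumption \ref{as:outer}(a), and suppose that $\omega(s)/s^\beta$ is nondecreasing on $(0,1]$ for some $\beta>0$. Let $t_\eps\in(0,1]$ solve
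\[t_\eps^{3/2}\,\psi''(t_\eps)=\eps.\]
Let $M^*$ be the least number of calls that guarantees $\mP(\cR(\hat\bx)\le\eps)\ge2/3$ on all instances of Assumptions \ref{as:outer}--\ref{as:gap} with this $\psi$, for every $n$. There are $c_\beta,C_\beta>0$ such that, if $\eps\le c_\beta\Delta$, $\Delta\le1$ and $d\ge C_\beta\log(1/\eps)$, then
\[c_\beta\,\frac{d\Delta}{\eps\,t_\eps}\ \le\ M^*\ \le\ C_\beta\,\frac{d\Delta}{\eps\,t_\eps}\,\log^{3+1/\beta}\frac d\eps.\]
For $\psi''(s)=s^{\alpha-2}$ with $1/2<\alpha\le1$, this reads $M^*=\widetilde\Theta(d\Delta\eps^{-(2\alpha+1)/(2\alpha-1)})$.
\end{corollary}

The exponent diverges as $\alpha$ decreases to $1/2$. From that point on, two instances already defeat any budget.

\begin{proposition}\label{prop:inf}
Let $n=1$, $d=2$, $\cX=[-1,1]$, $h_g=\frac12x^2$, $\br=(\frac12,\frac12)$ and $\Delta=1$. In each case below, for every $M$ and every algorithm making $M$ calls, some instance of Assumptions \ref{as:outer}--\ref{as:gap} has $\mP(\cR(\hat x)\le1/64)<2/3$.
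\begin{enumerate}[label=(\alph*),nosep]
\item The kernel satisfies Assumption \ref{as:outer}(a) and $\omega\ge1$ on $(0,1]$. This covers every $\alpha\le1/2$.
\item The kernel is Burg's and the outer function is $D_{\rm KL}(\br,\bu)=\sum_i(r_i\log(r_i/u_i)+u_i-r_i)$.
\end{enumerate}
\end{proposition}

\section{Applications}
We check the assumptions for the examples of the introduction. Write $h(\bu)=\sum_iu_i\log u_i$. If a matrix $\Pi$ sums disjoint groups of coordinates, the Cauchy--Schwarz inequality gives $0\preceq\grad^2(h\circ\Pi)\preceq\grad^2h$.

\subsection{Information Maximization}
The mutual information of a joint table is $h-h\circ\Pi_1-h\circ\Pi_2$, where $\Pi_1,\Pi_2$ compute the marginals. Its Hessian lies between $-\grad^2h$ and $\grad^2h$, and every entry of its gradient at the uniform table is $-1$. Thus it and its negative satisfy Assumption \ref{as:outer} with the Shannon kernel.

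Suppose that $g_\xi$ is a softmax, or an outer product of two softmaxes, and that the logits have uniformly bounded gradients and Hessians. Then each $\log g_{\xi,i}$ has bounded gradient and Hessian, so $\|\grad^2g_{\xi,i}\|$ is at most a constant times $g_{\xi,i}$. Summing over $i$ gives Assumption \ref{as:inner} for a multiple of the Euclidean kernel that does not depend on $d$. These objectives need $\widetilde\cO(d\eps^{-3})$ values, however rare a class becomes.

\subsection{Matching a Target Distribution}
For $\bp>0$, the function $D_{\rm KL}(\cdot,\bp)$ satisfies Assumption \ref{as:outer} with the Shannon kernel and uniform $\br$, after division by $1+\max_i|\log(dp_i)|$. For $1/2<\alpha<1$ and any probability vector $\bp$, the $\alpha$-divergence is $(1-\sum_ip_i^{1-\alpha}u_i^\alpha)/(\alpha(1-\alpha))$. Take $r_i=(p_i+1/d)/2$. Since $p_i\le2r_i$, the divergence satisfies the assumption with $\psi''(s)=s^{\alpha-2}$, after division by $2/(1-\alpha)$. For $D_{\rm KL}(\bp,\cdot)$, Proposition \ref{prop:inf}(b) shows that any guarantee needs a further assumption on the samples.

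\subsection{Nonnegative Matrix Factorization}
Let $\hat D_\xi$ indicate a cell drawn from a positive probability table, and let $g_\xi(X,Y)=\frac12(\hat D_\xi,XY^\top)$. The Jensen--Shannon divergence corresponds to
\[f(\bu',\bu'')=h(\bu')+h(\bu'')-h(\bu'+\bu'')+\|\bu'+\bu''\|_1\log2,\]
which satisfies Assumption \ref{as:outer} with the Shannon kernel and uniform $\br$. Let $\cD$ be the open polytope on which $X,Y>0$, the entries of $X$ sum to less than one, and each column of $Y$ sums to less than one. Let $h_g$ be four times its logarithmic barrier. On $\cD$ the entries of $XY^\top$ sum to at most one. The second derivative of $g_\xi$ in a direction $(\dot X,\dot Y)$ therefore has $\ell_1$ norm at most $\max_{ik}|\dot X_{ik}/X_{ik}|\cdot\max_{jk}|\dot Y_{jk}/Y_{jk}|$, which is at most the squared local norm. Theorem \ref{thm:upper} applies with singular kernels at both levels, and stationarity is measured in the local norm of the barrier.

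\section{Conclusions}
For bounded nonnegative samples that are individually relatively smooth, the cost of a singular outer kernel is governed by $s^{3/2}\psi''(s)$. The Shannon kernel has the exponent of smooth composition. Stronger power singularities have larger exponents, which we determined, and from the Hellinger kernel on there is no finite bound. Our lower bound counts inner values and Jacobians together, uses a constraint set, and needs $d\gtrsim\log(1/\eps)$. The optimal rate for fixed $d$, the optimal number of gradient calls alone, and the case of relative smoothness only on average remain open.

\begin{thebibliography}{99}\small
\bibitem{Arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program. 199 (2023).
\bibitem{BFH} A. Barakat, I. Fatkhullin, N. He. Reinforcement learning with general utilities: simpler variance reduction and large state-action space. ICML (2023).
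\bibitem{BBT} H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Math. Oper. Res. 42 (2017).
\bibitem{Bobkov} S. Bobkov. Upper bounds for Fisher information. Electron. J. Probab. 27 (2022).
\bibitem{BSTV} J. Bolte, S. Sabach, M. Teboulle, Y. Vaisbourd. First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. SIAM J. Optim. 28 (2018).
\bibitem{CDHS} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program. 184 (2020).
\bibitem{SPIDER} C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS (2018).
\bibitem{GRW} S. Ghadimi, A. Ruszczy\'nski, M. Wang. A single timescale stochastic approximation method for nested stochastic optimization. SIAM J. Optim. 30 (2020).
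\bibitem{Glaeser} G. Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. Ann. Inst. Fourier 13 (1963).
\bibitem{GKP} R. Gomes, A. Krause, P. Perona. Discriminative clustering by regularized information maximization. NeurIPS (2010).
\bibitem{HKSV} E. Hazan, S. Kakade, K. Singh, A. Van Soest. Provably efficient maximum entropy exploration. ICML (2019).
\bibitem{JHV} X. Ji, J. Henriques, A. Vedaldi. Invariant information clustering for unsupervised image classification and segmentation. ICCV (2019).
\bibitem{JBZ} C. Jiang, J. Bi, S. Zhang. On nonsmooth and relatively weakly convex minimization. arXiv:2608.28530 (2026).
\bibitem{JYY} W. Jiang, R. Yan, S. Yang, Y. Wan, L. Zhang, Z. Li. Optimal momentum methods for stochastic multilevel compositional optimization. arXiv:2610.01572 (2026).
\bibitem{KS} G. Kornowski, O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. J. Mach. Learn. Res. 23 (2022).
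\bibitem{LT} Y. Liu, S. Davanloo Tajbakhsh. Stochastic composition optimization of functions without Lipschitz continuous gradient. arXiv:2207.09364 (2022).
\bibitem{LFN} H. Lu, R. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. SIAM J. Optim. 28 (2018).
\bibitem{NN} Y. Nesterov, A. Nemirovskii. Interior-Point Polynomial Algorithms in Convex Programming. SIAM (1994).
\bibitem{SARAH} L. Nguyen, J. Liu, K. Scheinberg, M. Tak\'a\v c. SARAH: a novel method for machine learning problems using stochastic recursive gradient. ICML (2017).
\bibitem{Pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 22 (1994).
\bibitem{WFL} M. Wang, E. Fang, H. Liu. Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. Math. Program. 161 (2017).
\bibitem{Wei} X. Wei, L. Zhou, B. Wang, C.-J. Lin, T. Yang. A geometry-aware efficient algorithm for compositional entropic risk minimization. arXiv:2602.02877 (2026).
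\bibitem{WY} Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Theory 62 (2016).
\bibitem{Zhang} J. Zhang. Stochastic Bregman proximal gradient method revisited: kernel conditioning and painless variance reduction. arXiv:2401.03155 (2024).
\bibitem{ZXmulti} J. Zhang, L. Xiao. Multilevel composite stochastic optimization via nested variance reduction. SIAM J. Optim. 31 (2021).
\bibitem{ZXprox} J. Zhang, L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. arXiv:2004.04357 (2020).
\bibitem{ZXG} D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. J. Mach. Learn. Res. 21 (2020).
\end{thebibliography}

\appendix
\section{Upper Bound Proofs}\label{app:upper}
The first and second derivatives of the samples are locally bounded, uniformly over the samples. Hence derivatives commute with expectations, and $f,g$ inherit the bounds assumed for $f_\varphi,g_\xi$.

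The Hessian of $h_f$ at $\bq$ is diagonal with entries $\kappa(q_i/r_i)/q_i$. So for $\bq\ge s\br$ and $\bar f\in\{f,f_\varphi\}$,
\begin{equation}\label{eq:H}
|\grad^2\bar f(\bq)[\ba,\bb]|\le\kappa(s)\|\ba\|_{[1/q]}\|\bb\|_{[1/q]},\qquad\|\grad^2\bar f(\bq)\bb\|_{[q]}\le\kappa(s)\|\bb\|_{[1/q]}.
\end{equation}
We also use that $\kappa\ge1$ and $\ell\ge4$ on $(0,1]$.

\subsection{Proof of Lemma \ref{lem:glaeser}}
For $0<\sigma\le1$, \eqref{eq:norms} and Taylor's formula give
\[0\le\bar g(\bx\pm\sigma\bv)=\bp\pm\sigma\ba+\bz^\pm,\qquad\|\bz^\pm\|_1\le\sigma^2/2.\]
Thus $\sigma|a_i|\le p_i+|z_i^+|+|z_i^-|$. With $p(I)=\sum_{i\in I}p_i\le1$, we get $\sum_{i\in I}|a_i|\le p(I)/\sigma+\sigma$. The first inequality follows with $\sigma=\sqrt{p(I)}$, or with $\sigma\downarrow0$ if $p(I)=0$. For $I=\{i\}$, it shows that $\sqrt{\bar g_i+\sigma}$ is 1-Lipschitz for every $\sigma>0$, and hence so is $\sqrt{\bar g_i}$.

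For the second inequality, put $\lambda_i=|a_i|/(p_i+sr_i)$. Then
\[\lambda_i\le\frac{2\sqrt{p_i}}{p_i+sr_i}\le(sr_i)^{-1/2}\le2\sqrt{d/s}.\]
Let $I_\lambda=\{i:\lambda_i>\lambda\}$ and $Y(\lambda)=\sum_{i\in I_\lambda}|a_i|$. Since $p(I_\lambda)\le\min\{1,Y(\lambda)/\lambda\}$, the first inequality gives $Y(\lambda)\le\min\{2,4/\lambda\}$. Therefore
\[\sum_i\frac{a_i^2}{p_i+sr_i}=\int_0^{2\sqrt{d/s}}Y(\lambda)\,d\lambda\le4+4\log\sqrt{d/s}=\ell(s).\]

\subsection{Proof of Lemma \ref{lem:outer}}
Let $\be_i$ be the $i$th unit vector. We follow $\partial_i\bar f$ along the polygonal path $\bq\to\bq+\be_i\to\br+\be_i\to\br$. Every point of the path is at least $s\br$, so \eqref{eq:H} applies. On each of the first and last segments, the change is at most
\[\kappa(s)\int_0^1\frac{d\sigma}{sr_i+\sigma}\le\kappa(s)\log(1+2d/s)\le\kappa(s)\ell(s).\]
At the point $\bq'=(1-\sigma)\bq+\sigma\br+\be_i$ of the middle segment, $\|\be_i\|_{[1/q']}\le1$ and
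\[\|\bq-\br\|_{[1/q']}\le\|\bq\|_{[1/q']}+\|\br\|_{[1/q']}\le2(1-\sigma)^{-1/2}+\sigma^{-1/2}.\]
The change on that segment is thus at most $6\kappa(s)$. In total,
$|\partial_i\bar f(\bq)|\le1+6\kappa(s)+2\kappa(s)\ell(s)\le4\kappa(s)\ell(s)$.

\subsection{Proof of Lemma \ref{lem:shift}}
Let $|\bv|\le1$ and $\ba=\grad g(\bx)^\top\bv$.

(a) By \eqref{eq:H}, Lemma \ref{lem:glaeser} and $\sum_ir_i^2/(g_i(\bx)+sr_i)\le1/s$,
\[\Big|\frac d{ds}\langle\ba,\grad f(g(\bx)+s\br)\rangle\Big|\le\kappa(s)\sqrt{\ell(s)/s}.\]
The right side is the integrand of $\Omega$, which proves the first claim. By \eqref{eq:Omega}, $\sqrt{s\ell(s)}\le\Omega(t)/2$ for $s\le t$. Lemma \ref{lem:outer} then gives
\[|F(\bx)-F_t(\bx)|\le4\int_0^t\kappa(s)\sqrt{\ell(s)/s}\,\sqrt{s\ell(s)}\,ds\le2\Omega(t)^2.\]

(b) By the Cauchy--Schwarz inequality and Lemma \ref{lem:glaeser}, every $\bz\in\mR^d$ satisfies
$|\grad g_\xi(\bx)\bz|_*^2\le\ell(t)\sum_i(g_{\xi,i}(\bx)+tr_i)z_i^2$. Hence
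\begin{equation}\label{eq:jac}
\mE_\xi|\grad g_\xi(\bx)\bz|_*^2\le\ell(t)\|\bz\|_{[q]}^2.
\end{equation}
The derivative of $\bx\mapsto G_\zeta(\bx,g(\bx))$ in the direction $\bv$ is
\[\langle\grad^2g_\xi(\bx)[\bv,\cdot],\grad f_\varphi(\bq)\rangle+\grad g_\xi(\bx)\grad^2f_\varphi(\bq)\ba.\]
The first term comes from a symmetric bilinear form. By \eqref{eq:norms} and Lemma \ref{lem:outer}, its quadratic form is bounded in absolute value by $4L|\cdot|^2$, so the term has dual norm at most $4L$. By \eqref{eq:jac}, \eqref{eq:H} and Lemma \ref{lem:glaeser}, the second term has mean square at most $\ell(t)\kappa(t)^2\|\ba\|_{[1/q]}^2\le L^2$. Integrating from $\bx$ to $\by$ and using Minkowski's inequality proves the bound. Smoothness of $F_t$ follows by Jensen's inequality.

(c) We have $\|\bu+t\br\|_1\le3$ and $\|\grad g_\xi(\bx)^\top\bv\|_1\le2$, so Lemma \ref{lem:outer} gives $|G_\zeta(\bx,\bu)|_*\le8L$. Every point of the segment from $\bq$ to $\bu+t\br$ is at least $t\br$ and at least $\bq/2$. Integrating \eqref{eq:H} along it yields
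\[\|\grad f_\varphi(\bu+t\br)-\grad f_\varphi(\bq)\|_{[q]}\le2\kappa(t)\|\bu-g(\bx)\|_{[1/q]}.\]
Now apply \eqref{eq:jac} conditionally on $\varphi$.

\subsection{Proof of Lemma \ref{lem:value}}
In each epoch we apply Section \ref{sec:smooth} with $\bc=\bx_0$. All points of the epoch lie within $J\eta=1/8$ of $\bc$. A \emph{period} of layer $\nu$ consists of a restart and the next $J_\nu-1$ steps. Fix a coordinate $i$, a layer $\nu$ and one of its periods, and condition on the history before that period. During the period, the error
\[u_i^{(\nu)}-\mE_\xi P_\nu(g_{\xi,i}(\bx_j))\]
is a martingale with one increment per sample. The increment is the sample's contribution to its average, minus the conditional mean of that contribution. After termination we set the increments to zero.

Suppose first that $\nu<m$. A restart sample contributes a number in $[0,4^{-\nu}/(S_gJ_\nu^2)]=[0,1/B]$. The map $z\mapsto P_\nu(z^2)$ is $2^{1-\nu}$-Lipschitz on $[0,1]$, and $\sqrt{g_{\xi,i}}$ is 1-Lipschitz. So every later sample contributes at most $2^{1-\nu}\eta/(S_gJ_\nu)=1/(4B)$ in absolute value. All increments are therefore bounded by $1/B$.

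The period stays in the closed ball $\cB'\subseteq\cB$ of radius $J_\nu\eta=2^{-\nu}/8$ around its first point. Let $\bx_*$ minimize $g_i$ on $\cB'$. This point is determined before the period starts. If a sample contributes a nonzero amount, then $\sqrt{g_{\xi,i}}>2^{-\nu}/2$ somewhere on $\cB'$, and hence $\sqrt{g_{\xi,i}(\bx_*)}\ge2^{-\nu}/4$. By Markov's inequality this has probability at most $16\cdot4^\nu g_i(\bx_*)$. The period uses at most $2S_gJ_\nu^2=2\cdot4^{-\nu}B$ samples. The conditional variances thus sum to at most
\[2\cdot4^{-\nu}B\cdot16\cdot4^\nu g_i(\bx_*)\cdot B^{-2}=32g_i(\bx_*)/B.\]
Moreover, $g_i(\bx_*)\le g_i(\bx_j)$ at every step of the period.

For $\nu=m$, the period is a single step. The contributions lie in $[0,1/B]$ and their means sum to at most $g_i(\bx_j)$. Their variances therefore sum to at most $g_i(\bx_j)/B$.

In both cases, Lemma \ref{lem:pinelis} bounds the error by $8\sqrt{g_i(\bx_j)\Lambda/B}+\Lambda/B$ throughout the period, except with probability $2e^{-\Lambda}$. There are at most $Kd\sum_\nu2^\nu\le2dJK$ such martingales, so the total failure probability is at most $2\delta/3$. Summing over the layers proves the first inequality of \eqref{eq:value}, because taking the positive part cannot increase the error.

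For the second inequality, \eqref{eq:params} gives $B\ge180^2(m+1)^2d\Lambda/t$. In particular $\Lambda/B\le t/(2d)\le q_i$. The middle expression in \eqref{eq:value} is then at most $9(m+1)\sqrt{q_i\Lambda/B}\le\frac1{20}\sqrt{tq_i/d}$.

Finally, layer $\nu$ has $2^\nu$ periods per epoch, and each makes at most $3\cdot4^{-\nu}B$ calls. The sum over $\nu$ is at most $6B$.

\subsection{Proof of Lemma \ref{lem:grad}}
We have $20L/\eps\le J<40L/\eps$. By \eqref{eq:Omega} and \eqref{eq:t}, $\eps\ge16\kappa(t)\sqrt{t\ell(t)}$, so $J\le\frac52\sqrt{\ell(t)/t}$. Hence
\begin{equation}\label{eq:eta}
L\eta\le\gamma/10,\qquad J^2\le7\ell(t)/t,\qquad t/400\le\ell(t)\eta^2.
\end{equation}
Call a step \emph{good} if \eqref{eq:value} holds at it for all $i$. At a good step, $|u_{j,i}-g_i(\bx_j)|\le q_i/2$ because $t/d\le2q_i$. Also $\|\bu_j-g(\bx_j)\|_{[1/q]}^2\le t/400$. Lemma \ref{lem:shift}(c) and \eqref{eq:eta} give
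\begin{equation}\label{eq:bias}
|G_\zeta(\bx_j,\bu_j)|_*\le8L,\qquad\mE_\zeta|G_\zeta(\bx_j,\bu_j)-G_\zeta(\bx_j,g(\bx_j))|_*^2\le(2L\eta)^2.
\end{equation}
With Lemma \ref{lem:shift}(b), the difference $G_\zeta(\bx_j,\bu_j)-G_\zeta(\bx_{j-1},\bu_{j-1})$ has root mean square at most $9L\eta$ when both steps are good.

Condition on the start of an epoch, which fixes the Euclidean norm $|\cdot|_*$. The error $\bw_j-\mE_\zeta G_\zeta(\bx_j,\bu_j)$ is a martingale with one increment per sample $\zeta$. Stop it just before the first step that is not good. This is a stopping time, since $\bu_j$ is computed before the samples $\zeta$ of step $j$ are drawn. The increments of the stopped martingale are bounded by $32L/(S_\grad J)$. Their conditional second moments sum to at most
\[\frac{64L^2}{S_\grad J^2}+J\,\frac{(9L\eta)^2}{S_\grad J}\le\frac{66L^2}{S_\grad J^2}.\]
Since $L/J\le0.8\gamma$ and $S_\grad\ge10^5\Lambda$, Lemma \ref{lem:pinelis} bounds its norm by
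\[\frac LJ\Big(\sqrt{132\Lambda/S_\grad}+32\Lambda/S_\grad\Big)\le\frac\gamma{20},\]
except with probability $2e^{-\Lambda}$. Over all epochs, these probabilities sum to at most $\delta/3$.

On the event of Lemma \ref{lem:value}, every step is good. Then \eqref{eq:bias} gives $|\mE_\zeta G_\zeta(\bx_j,\bu_j)-\grad F_t(\bx_j)|_*\le2L\eta\le\gamma/5$. The two errors add up to at most $\gamma/4$.

\subsection{Proof of Theorem \ref{thm:upper}}
All iterates lie in $\cX\cap\cD$, by convexity and \eqref{eq:norms}. Work on the event of Lemma \ref{lem:grad}. Optimality of $\bar\bx$ gives $\langle\bw_j,\bar\bx-\bx_j\rangle\le-(\gamma/\eta)|\bar\bx-\bx_j|^2$. If the algorithm does not return at this step, then $\langle\bw_j,\bx_{j+1}-\bx_j\rangle\le-\gamma\eta$. By Lemma \ref{lem:shift}(b) and \eqref{eq:eta},
\[F_t(\bx_{j+1})-F_t(\bx_j)\le-\gamma\eta+\frac{\gamma\eta}4+\frac{5L\eta^2}2\le-\frac{\gamma\eta}2.\]
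A complete epoch thus lowers $F_t$ by at least $J\gamma\eta/2=\eps/256$. Lemma \ref{lem:shift}(a) applies at every point of $\cD$, since the center is arbitrary. So the total decrease is at most $\Delta+4\Omega(t)^2\le\Delta+\eps^2/16$. Fewer than $K$ epochs can be completed, and the algorithm returns some $\bar\bx$ with $|\bar\bx-\bx_j|\le\eta$.

The optimality condition provides $\bz\in\cN_\cX(\bar\bx)$ with $|\bw_j+\bz|_*=(\gamma/\eta)|\bar\bx-\bx_j|\le\gamma$. By \eqref{eq:norms} and Lemma \ref{lem:shift},
\[\cR(\bar\bx)\le4|\grad F(\bar\bx)+\bz|_*\le4\Big(\Omega(t)+5L\eta+\frac\gamma4+\gamma\Big)\le15\gamma\le\eps.\]

The algorithm makes at most $6KB$ calls to $g_\xi$ and at most $3KS_\grad J^2$ calls to each gradient oracle. By \eqref{eq:eta}, each of $m$, $\Lambda$ and $\ell(t)$ is $\cO(\Lambda_0)$. Hence $B=\cO(d\Lambda_0^3/t)$ and $S_\grad J^2=\cO(\Lambda_0^2/t)$, which gives the stated counts.

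\section{Lower Bound Proofs}\label{app:lower}
In this appendix, $C'$ denotes an absolute constant that may change from line to line. We first record two sets of bounds.

The sum $\Sigma=\sum_{k<j}\chi(\|\by_k\|/R)^2$ has a bounded block-diagonal Hessian and satisfies $\|\grad\Sigma\|^2\le C'\Sigma/R^2$. It affects $b_j$ only where $\Sigma\le1$. So, with $C'$ independent of $R\ge4$,
\begin{equation}\label{eq:b}
\|\grad b_j\|\le C',\qquad\|\grad^2b_j\|\le C',\qquad\|\grad_{\by_k}b_j\|\le C'/R\quad(k<j).
\end{equation}
At any point, at most one $b_j$ has a nonzero value or derivative.

Next, write $N=N(\by_j)$. Direct differentiation gives $\|\grad N\|\le1$, $\|\grad^2N\|\le1/N$, $\|\grad z_j\|\le C'/N$ and $\|\grad^2z_j\|\le C'/N^2$. Since $|z_j|<1$, each $Y\in\{N,NH(z_j),U_j\}$ satisfies
\begin{equation}\label{eq:U}
|Y|\le4N,\qquad\|\grad Y\|\le C',\qquad\|\grad^2Y\|\le C'/N.
\end{equation}

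\subsection{Proof of Lemma \ref{lem:gate}}
By \eqref{eq:vartheta}, $V$ is even and $A\rho/54\le V''\le A\rho/2$ on $[-4,4]$. We prove by induction on $j$ that $\|\by_j\|=R$ and that $\bx$ hits $j$. Assume that $\|\by_k\|=R$ for all $k<j$. Write $\by=\by_j$, $z=z_j$, $N=N(\by)$, $\be=\theta_j/\sqrt{d_0}$ and $s_i=\theta_{j,i}y_i$.

\emph{The gradient in block $j$.} As functions of $\by$, we have $b_k=0$ for $k<j$ and $b_j=\chi(\|\by\|)$. The $j$th terms of $\Phi_0$ and $\Phi_1$ therefore sum to $\mu U_j$ on $\|\by\|\le2R$. With $H$ and $H'$ evaluated at $z$,
\[\grad U_j=(1-H+zH')\frac\by N-H'\be,\qquad\langle\grad U_j,\be\rangle=z(1-H)-(1-z^2)H'.\]
Convexity of $H$ and $H(0)=0$ give $1-H+zH'\ge1$. Since $H(0.9)>2$, we also have
\begin{equation}\label{eq:axis}
\langle\grad U_j,\be\rangle\le1\ \text{ always},\qquad\langle\grad U_j,\be\rangle\le-0.9\ \text{ if }z\ge0.9.
\end{equation}
Let $b=b_j(\bx)$. Differentiating the arctangents in $W$ contributes $-\mu\theta_{j,i}\,w(s_i)$ to the $i$th partial derivative, where
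\[w(s)=\frac{b\,V'\big(b(2-\arctan(\sqrt{d_0}\,s/\rho))\big)}{\rho\sqrt{d_0}\,(1+d_0s^2/\rho^2)}.\]
The function $w$ is nonnegative, is nonincreasing on $[0,\infty)$, and satisfies $w(-s)\ge w(s)$ for $s\ge0$.

The remaining terms of $\grad_\by F$ come from differentiating the factors $b_k$, with $k>j$ in $\Phi_1$ and $k\ge j$ in $W$. By \eqref{eq:b} and \eqref{eq:U}, their total norm is at most $C'\mu(1/R+A\rho)$. Choose $R$ large and $c_1\le1/400$ small so that this is at most $\mu/100$.

The normal cone in block $j$ consists of the vectors $\lambda\by$, with $\lambda\ge0$ and with $\lambda=0$ unless $\|\by\|=R$. The hypothesis thus gives such a $\lambda$ for which
\begin{equation}\label{eq:Gamma}
\sum_i\Gamma(s_i)^2\le\frac1{50^2},\qquad\Gamma(s)\triangleq\frac{as}N-\frac{H'}{\sqrt{d_0}}-w(s),\qquad a\triangleq1-H+zH'+\frac{\lambda N}\mu\ge1.
\end{equation}
If $\|\by\|<R$, then $\lambda=0$, and the Cauchy--Schwarz inequality gives
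\begin{equation}\label{eq:interior}
\Big|\langle\grad U_j,\be\rangle-d_0^{-1/2}\sum_iw(s_i)\Big|\le\frac1{50}.
\end{equation}

\emph{The block is not near the tip.} Suppose that $\|\by\|\le10\rho$. Then $b=1$. Since $2-\pi/2>0.4$, Jensen's inequality gives
\[d_0^{-1/2}\sum_iw(s_i)\ge\frac{0.4A}{54}\cdot\frac1{d_0}\sum_i\frac1{1+d_0s_i^2/\rho^2}\ge\frac{0.4A}{54\cdot101}>2.\]
This contradicts \eqref{eq:axis} and \eqref{eq:interior}. Hence $\|\by\|>10\rho$, and so $\|\by\|\ge0.99N$.

\emph{The block is close to the axis.} We have $\Gamma(0)\le0$, and $\Gamma(s)-s/N$ is nondecreasing on $[0,\infty)$. So $\Gamma$ has a root $s^*\ge0$, and $|\Gamma(s)|\ge|s-s^*|/N$ for $s\ge0$. For $-s^*\le s<0$, the inequality $w(s)\ge w(s^*)$ gives $-\Gamma(s)\ge a(s^*-s)/N$. For $s<-s^*$, we have $-\Gamma(s)\ge|s|/N\ge|s-s^*|/(2N)$.

Thus $|\Gamma(s)|\ge|s-s^*|/(2N)$ for all $s$, and \eqref{eq:Gamma} yields $\|\by-s^*\theta_j\|\le N/25$. It follows that
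\[\langle\be,\by\rangle\ge\|s^*\theta_j\|-N/25\ge\|\by\|-2N/25\ge0.9N.\]
So $z\ge0.9$ and $\bx$ hits $j$. If $\|\by\|<R$, then \eqref{eq:axis} and $w\ge0$ contradict \eqref{eq:interior}. Hence $\|\by\|=R$, which completes the induction.

\subsection{Proof of Theorem \ref{thm:lower}}
We construct samples that are $C_0$-smooth in $\ell_1$ for an absolute constant $C_0$. Replacing $g_\xi(\bx)$ by $g_\xi(\bx/\sqrt{C_0})$ and $\cX$ by $\sqrt{C_0}\cX$ then makes them 1-smooth and divides $\cR$ by $\sqrt{C_0}$. Accordingly, we work in the unscaled variable and set
\[\mu=100\sqrt{C_0}\,\eps,\qquad T=\lfloor c_2\Delta/\mu\rfloor,\qquad\bx^0=0,\]
where $c_2$ is a small absolute constant. The value of $C_0$ below uses only $\mu\le1$, $\mu T\le c_2$ and $t\le c_1$. For large $C$ and small $c$, these conditions hold, and so do $T\ge1$, $9A\mu\le1$ and $d/9\le d_0\le d/8$.

By \eqref{eq:U}, $|\Phi_0|+|\Phi_1|+|W|\le C'\mu T\le C'c_2\Delta$ on all of $\mR^n$. For small $c_2$, the objective of Section \ref{sec:hard} therefore satisfies Assumption \ref{as:gap}, and $|\Phi_0|\le1/16$.

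\emph{The outer function.} Divide the $d$ coordinates into four groups $\cP^+,\cP^-,\cQ^+,\cQ^-$ of size $d_0$, one coordinate labelled $0$, and a nonempty set of slack coordinates. Define $\vartheta$ on $(0,\infty)$ by
\begin{equation}\label{eq:sqrt}
\vartheta(s)=-A\sqrt s\ \text{ on }[t,\tfrac12],\qquad\vartheta''(s)=\tfrac A4\max\{s,t\}^{-3/2}\chi(s)\ \text{ for all }s>0.
\end{equation}
It satisfies \eqref{eq:vartheta}. Set
\[f(\bu)=u_0+\frac\mu{d_0}\Big(\sum_{i\in\cP^+\cup\cP^-\cup\cQ^-}\vartheta(du_i)-\sum_{i\in\cQ^+}\vartheta(du_i)\Big).\]
The Hessian of $f$ is diagonal, with entries at most $9\mu d\,\vartheta''(du_i)$ in absolute value. The entries for $h_f$ are $d\,\psi''(du_i)$. For large $C$ we have $\omega\ge3A\mu$ on $[t,1]$, which gives $9\mu\vartheta''\le\psi''$ there. The inequality extends to $s<t$ because $\psi''$ is nonincreasing, and to $s>1$ because $\vartheta''$ vanishes there. Finally, $|\vartheta'(1)|\le A$ gives $\|\grad f(\br)\|_\infty\le1$. So Assumption \ref{as:outer} holds.

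\emph{The inner samples.} A sample is $\xi=(Z_j,I_j)_{j\le T}$, with independent entries. Here $Z_j$ is Bernoulli with mean $p=16td_0/d$, and $I_j$ is uniform on $\{1,\dots,d_0\}$. The $i$th coordinate of $g_\xi(\bx)$ in the group $\cP^\pm$ is
\begin{equation}\label{eq:sample}
\frac td\Big(5-\sum_jb_j\Big(2\pm\arctan\frac{\sqrt{d_0}\,y_{j,i}}\rho\Big)\Big)+\frac14\sum_jb_jZ_j\,\mathbf 1\{I_j=i,\ \theta_{j,i}=\pm1\}.
\end{equation}
This number is positive and has mean $t(5\pm\tau_i)/d$. Every coordinate in $\cQ^\pm$ equals $(E^\pm)^2/d$, where
\[E^+=\rho+\frac1A\sum_jb_jN(\by_j),\qquad E^-=\rho+\frac1A\sum_jb_jN(\by_j)H(z_j).\]
Note that $\rho\le E^\pm\le1/10$. Coordinate $0$ equals $1/8+\Phi_0$. These coordinates have total mass less than one, and the slack coordinates share the remainder equally. So $g_\xi$ is a $C^2$ map into the positive probability vectors. Since $A\mu(E^+-E^-)=\Phi_1$, we obtain $f\circ g=\Phi_0+\Phi_1+W$ up to a constant.

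To check smoothness, let $\bv$ be a unit vector. On $\cA_j$, the groups $\cP^\pm$ contribute to $\|\grad^2g_\xi[\bv,\bv]\|_1$ at most
\[C'+\frac{C't}d\sum_{i=1}^{d_0}\Big(1+\frac{\sqrt{d_0}|v_{j,i}|}\rho+\frac{d_0v_{j,i}^2}{\rho^2}\Big),\]
which is bounded by an absolute constant because $\rho^2=t$. On $\cA_j$, \eqref{eq:b} and \eqref{eq:U} also give $E^\pm\le C'N(\by_j)$, $\|\grad E^\pm\|\le C'$ and $\|\grad^2E^\pm\|\le C'/N(\by_j)$. Hence $\|\grad^2(E^\pm)^2\|\le C'$. Outside the sets $\cA_j$, all four groups are constant. The Hessian of $\Phi_0$ is block diagonal with norm at most $C'\mu$. The slack coordinates at most double the total. This proves $C_0$-smoothness.

\emph{The entropy instance.} Let $\psi(s)=s\log s-s$, so that the function $f$ in the second claim equals $h_f$. Choose $\sqrt t=A\mu d/(4d_0)$, which is of order $\eps$ and at least $\mu$. Then $\vartheta=d_0\psi/(d\mu)$ satisfies \eqref{eq:vartheta}. Keep the coordinates \eqref{eq:sample}. They contribute $W$ plus a constant to $f\circ g$, and their total mean mass is constant.

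Give two further coordinates the masses $a(\bx)$ and $\frac14-a(\bx)$. The function $e(a)=a\log a+(\frac14-a)\log(\frac14-a)$ has a smooth local inverse near $a=3/16$. For small $c_2$, we may therefore define $a(\bx)$ by
\[e(a(\bx))=e(3/16)+\Phi_0(\bx)+\Phi_1(\bx).\]
The gradient of $\Phi_0+\Phi_1$ has norm at most $C'\mu\sqrt T\le C'$, and its Hessian has norm at most $C'\mu/\rho\le C'$. So $a$ has a bounded Hessian. All other coordinates share the remaining mass equally, and their means are constant. Again $f\circ g=\Phi_0+\Phi_1+W$ up to a constant, and the samples are $C_0$-smooth.

\emph{What an algorithm can learn.} The following argument covers both constructions. Draw all signs $\theta_{j,i}$ independently and uniformly. Consider an algorithm that knows $f$ and makes $M$ calls, each of which returns both $g_\xi(\bx)$ and $\grad g_\xi(\bx)$. Regard its output as point number $M+1$.

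A call with sample $\xi$ at a point of $\cA_j$ \emph{inspects} the pair $(\xi,j)$. We then tell the algorithm $Z_j$. If $Z_j=1$, we also \emph{disclose} $I_j$ and $\theta_{j,I_j}$. A call inspects at most one pair. Apart from disclosures, its answer depends on $\theta_j$ only through the value and gradient of $H(z_j)$. Both vanish unless the point hits $j$.

Let $\mathcal E_j$ be the event that some point hits $j$, and that the first such point is chosen while fewer than $d_0/16$ entries of $\theta_j$ have been disclosed. Run the algorithm a second time with the same randomness, with $H(z_j)$ replaced by zero in the oracle. The two runs choose the same points up to and including the first one that hits $j$. So $\mathcal E_j$ has the same probability in both.

In the second run, condition on the algorithm's seed, on all samples, on the $\theta_k$ with $k\ne j$, and on the history so far. The next point is then fixed, and the undisclosed entries of $\theta_j$ are independent uniform signs. Fewer than $d_0/16$ disclosed entries contribute at most $\frac14\sqrt{d_0}\|\by_j\|$ to $\langle\theta_j,\by_j\rangle$. By Hoeffding's inequality, the other entries contribute more than $\frac14\sqrt{d_0}\|\by_j\|$ with probability at most $e^{-d_0/32}$. Hence $\mP(\mathcal E_j)\le(M+1)e^{-d_0/32}$.

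Return to the true run. When a pair $(\xi,j)$ is first inspected, its $Z_j$ is independent of the history. Inspecting it again discloses nothing new. The expected number of disclosed entries is therefore at most $Mp$. By Lemma \ref{lem:gate}, a successful output hits every $j$. Unless some $\mathcal E_j$ occurs, this requires at least $Td_0/16$ disclosed entries. Markov's inequality gives
\[\mP(\cR(\hat\bx)\le\eps)\le\frac{16Mp}{Td_0}+T(M+1)e^{-d_0/32}=\frac{256Mt}{Td}+T(M+1)e^{-d_0/32}.\]
Let $M\le c\,d\Delta/(\eps t)$. The first term is at most $1/8$ for small $c$, since $T\ge c_2\Delta/(2\mu)$. The second is at most $2d\eps^{-2}t^{-1}e^{-d/288}$, which is at most $1/8$ under the hypothesis on $d$ with $C$ large. In the entropy instance $t$ is of order $\eps^2$, which gives the stated budget and condition on $d$. Thus some choice of the signs has success probability at most $1/4$.

\subsection{Proof of Corollary \ref{cor:opt}}
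The function $\omega$ is continuous and strictly increasing on $(0,1]$, with $\sqrt s\le\omega(s)\le s^\beta$. So $t_\eps$ exists and $\eps^{1/\beta}\le t_\eps\le\eps^2$. For $\lambda,s\in(0,1]$,
\[\omega(\lambda s)\sqrt{\ell(\lambda s)}\le\lambda^\beta\sqrt{1+\log(1/\lambda)}\;\omega(s)\sqrt{\ell(s)}\le C_\beta\lambda^{\beta/2}\omega(s)\sqrt{\ell(s)}.\]
Integrating gives $\Omega(\lambda t_\eps)\le C_\beta\lambda^{\beta/2}\eps\sqrt{\ell(t_\eps)}$, with a larger $C_\beta$. Hence \eqref{eq:t} holds for $t=c_\beta\,\ell(t_\eps)^{-1/\beta}t_\eps$, and Theorem \ref{thm:upper} with $\delta=1/3$ gives the upper bound.

For the lower bound, take $t=C^{1/\beta}t_\eps$, where $C\ge1$ is the constant of Theorem \ref{thm:lower}. For small $c_\beta$ we have $t\le c$, and $\omega(s)\ge\omega(t)\ge C\eps$ for $s\in[t,1]$. Also $\log(1/(\eps t))\le(1+1/\beta)\log(1/\eps)$. So Theorem \ref{thm:lower} applies. For the power kernel, $\omega(s)=s^{\alpha-1/2}$ and $t_\eps=\eps^{2/(2\alpha-1)}$.

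\subsection{Proof of Proposition \ref{prop:inf}}
In each case we give two instances with the same $f$, with $x^0=0$, and with disjoint sets $\{\cR\le1/64\}$. A sample is a Bernoulli variable $Z$ with mean at most $p$, and the two oracles agree when $Z=0$. The two success probabilities then sum to at most $1+2Mp$. Since $p$ can be taken arbitrarily small, one of them is below $2/3$.

(a) Let $t$ be small, let $\vartheta$ be as in \eqref{eq:sqrt}, and put $\sigma=\frac12\sin x$. Set
\[f(\bu)=-\frac{\vartheta(2u_1)}{4A}-\frac{u_2}2,\qquad g_\xi(x)=\Big(\frac{t+\sigma^2}2+\frac Z4,\ \frac{1+\sigma}4\Big),\qquad\mE Z\in\{0,198t\}.\]
Since $\omega\ge1$ on $(0,1]$, we have $\vartheta''/A\le\psi''$, and Assumption \ref{as:outer} follows. The samples are positive, have mass at most one, and satisfy $\|g_\xi''\|_1\le3/8$. Up to a constant, $F=\frac14\sqrt{\tau+\sigma^2}-\sigma/8$ with $\tau\in\{t,100t\}$. So the gap is less than one, and
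\[F'(x)=\frac{\cos x}8\Big(\frac\sigma{\sqrt{\tau+\sigma^2}}-\frac12\Big).\]
For small $t$ we have $F'(-1)<0<F'(1)$, so $\cR=|F'|$ on all of $[-1,1]$. Since $\cos x>1/2$ there, $\cR\le1/64$ forces $\sigma/\sqrt{\tau+\sigma^2}\in[\frac14,\frac34]$. This gives $\sigma\in[\sqrt\tau/4,2\sqrt\tau]$, and these intervals are disjoint for the two values of $\tau$.

(b) Here $f-h_f$ is affine and $\grad f(\br)=0$. For $\theta=\pm1$ and $0<p\le1/3$, take
\[g_\xi(x)=\Big(\frac{Z(2+\theta\sin x)}8,\ \frac12\Big),\qquad\mE Z=p.\]
Assumption \ref{as:inner} holds. Up to a constant, $F=-\frac12\log(2+\theta\sin x)+\frac p8\theta\sin x$, so the gap is less than one. On $[-1,1]$ we have $\theta F'(x)\le-(\frac16-\frac p8)\cos x\le-\frac1{16}$. The only point with $\cR\le1/64$ is therefore $x=\theta$.

\end{document}
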